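# THE MIN-MAX REGRET OF LINEAR PREDICTION WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sequential prediction of $n$ samples bounded by $A$, in competition with order-$m$ linear predictors whose coefficients depend on one of $K\ge2$ side-information states. We first let each coefficient vector have norm at most $W$, with $\ln W=o(n/K)$. A new algorithm and a matching lower bound show that the min-max regret is asymptotically

$$A^2\big[mK\ln(n/K)+2(m-1)(K-1)\ln W+2(K-1)\ln\ln W\big].$$

We then remove the norm constraint. The regret becomes $(3K-2+o(1))A^2\ln n$ for $m=1$ and $(1/3+o(1))A^2n$ for $m=2$. For $m\ge3$ and $K\ge4$ it is exactly $A^2n$.

## 1. INTRODUCTION

This paper concerns the prediction of an individual sequence $x[1],\dots,x[n]\in[-A,A]$ accompanied by arbitrary states $s[t]\in\{1,\dots,K\}$, where $K\ge2$. The initial samples $x[1-m],\dots,x[0]\in[-A,A]$ are also arbitrary and are shown to the algorithm. A sequential algorithm $a$ sees the samples before time $t$ and the states up to time $t$, and outputs $x_a[t]$. Its loss is $l(x^n,x_a^n|s^n)=\sum_{t=1}^n(x[t]-x_a[t])^2$. A competitor predicts $x_{\vec w}[t]=\vec w_{s[t]}^T\vec x[t-1]$, where $\vec x[t-1]=[x[t-1],\dots,x[t-m]]^T$. The min-max regret is

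$$R_n(W)=\inf_a\sup_{x,s}\Big\{l(x^n,x_a^n|s^n)-\inf_{\|\vec w_1\|,\dots,\|\vec w_K\|\le W}l(x^n,x_{\vec w}^n|s^n)\Big\},$$

with the Euclidean norm. We write $\nu=n/K$.

We begin with finite $W\ge3$. The upper bound of Kozat and Singer [1, Theorem 7] charges the competitor a penalty $\delta\|\vec w_i\|^2$. After tuning $\delta$, it gives

$$R_n(W)\le A^2[mK\ln\nu+2mK\ln W+O(K)].$$

Their lower bound [1, Theorem 8] has leading term $mKA^2\ln n$, however large the coefficients may be. We show that neither is tight when $W$ grows like a power of $n$ or faster. Put

$$\Lambda(W)=(m-1)\ln W+\ln\ln W,\qquad \Psi=mK\ln\nu+2(K-1)\Lambda(W).$$

Our main result, Theorem 3, is that $R_n(W)\sim A^2\Psi$ whenever $\ln W=o(\nu)$, uniformly in $K$. For $m=K=2$, for example, the coefficient of $\ln W$ falls from 8 to the optimal value 2.

We then turn to $W=\infty$. The introduction of [1] poses this problem and announces a regret of $mKA^2\ln n$, although its upper bound applies only to the penalized loss. Theorems 4 and 5 show that the announced value is unattainable for every $m\ge1$ and $K\ge2$.

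| Order and states | $R_n(\infty)/A^2$ |
|---|---|
| $m=1$ | $(3K-2)\ln n+O(\ln\ln n)$ |
| $m=2$ | $n/3+O(\ln n)$ |
| $m\ge3$, $K\ge4$ | exactly $n$ |
| $m\ge3$, $K\in\{2,3\}$ | between $4n/(1+\sqrt{5-K})^2$ and $0.99n+O(\ln n)$ |

We do not determine the constant in the last row, nor the constant when $m\ge2$ and $\ln W$ is proportional to $\nu$.

The side-information model comes from Cover and Ordentlich [2]. The bounds in [1] rest on the work of Vovk [3] and of Singer, Kozat and Feder [5]; see also Azoury and Warmuth [4]. Later algorithms adapt to an unknown $W$ [6, 7], but their bounds still pay a multiple of $\ln W$ for every coefficient. Gaillard et al. [8] remove $W$ when the regressors are known in advance, which is impossible for lagged samples. The closest recent work is by Chen, Qian, Rakhlin and Zhivotovskiy [9]. For freely chosen regressors and $W=\infty$, they prove regret $O(\ln n)$ in dimension one and linear regret in higher dimensions. Here the regressors are earlier outcomes, and this restriction produces the factor $K-1$, the constant $1/3$ and the threshold at four states. For log loss with random regressors, a reduced coefficient of $\ln W$ appears in [10].

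We borrow several tools. These are the Aggregating Algorithm [3], heavy-tailed priors as in [6], the LMS analysis of [11], and the van Trees inequality as used in [8]. Our use of growing regressors orthogonal to the current fit is in the spirit of the lower bound in [9].

## 2. BOUNDED LINEAR PREDICTORS WITH SIDE INFORMATION

By scaling, we take $A=1$ in all constructions and proofs. The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences.

We use the following result of Vovk [3]. For every probability measure $\rho$ on $\mathbb R$ there is $\hat y\in[-1,1]$ such that

$$(y-\hat y)^2\le-2\ln\int e^{-(y-p)^2/2}\rho(dp)\quad\text{for all }|y|\le1.\tag{1}$$

Hence predictors with prior weights $p_k$ can be *merged* into one whose total loss exceeds that of the $k$th by at most $2\ln(1/p_k)$.

Consider first a *regression sequence* of $N$ pairs $(z_t,y_t)$, with $z_t\in\mathbb R^m$, $\|z_t\|^2\le2m$ and $|y_t|\le1$. The regressor $z_t$ is revealed before $y_t$ is predicted. Let $L(w)=\sum_t(y_t-w^Tz_t)^2$ and $G=\sum_tz_tz_t^T$. Only competitors at least as good as zero matter, and the triangle inequality gives

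$$L(w)\le L(0)\ \Longrightarrow\ w^TGw\le4N.\tag{2}$$

Define

$$q(w)=\frac{e^{-\|w\|^2/(2W^2)}}{1+\|w\|},\qquad Z=\int_{\mathbb R^m}e^{-L(w)/2}q(w)\,dw.$$

The *mixture predictor* applies (1) to the law of $w^Tz_t$, where $w$ has density proportional to $e^{-L/2}q$ and $L$ is computed from the past pairs. By telescoping, its loss over an interval of time is at most $2\ln(Z_{\rm start}/Z_{\rm end})$.

**Lemma 1:** *Let $W\ge3$, and let $h_1\ge\dots\ge h_m$ be the eigenvalues of $H=W^{-2}I+G$. Then*

*(a) $-2\ln Z\le L(w)+m\ln(1+N)+C$ whenever $\|w\|\le W$;*

*(b) $Z\le C(h_1\cdots h_m)^{-1/2}$ and $Z\le C(h_1\cdots h_{m-1})^{-1/2}\ln W$.*

*Proof:* (a) We may assume $L(w)\le L(0)$. Write $w=\|w\|e$ with $\|e\|=1$, and put $r=1+\|w\|$. Take a box centered at zero with half-width $r/\sqrt{1+N}$ along $e$ and $1/\sqrt{1+N}$ along $m-1$ orthogonal directions. Its volume is $2^mr(1+N)^{-m/2}$.

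Since $G\preceq2mNI$, (2) gives $r\sqrt{e^TGe}\le C\sqrt N$. Thus every $v$ in the box has $v^TGv\le C$. It also has $1+\|w+v\|\le Cr\le CW$, so $q(w+v)\ge c/r$. By symmetry, the average of $L(w+v)$ over the box is at most $L(w)+C$. Jensen's inequality yields $Z\ge c(1+N)^{-m/2}e^{-L(w)/2}$.

(b) If $\bar w$ minimizes $L(w)+\|w\|^2/W^2$, this function is at least $(w-\bar w)^TH(w-\bar w)$. Integrate in an eigenbasis of $H$. Dropping the denominator of $q$ gives the first bound. For the second, bound that denominator below by $1+|\xi|$, where $\xi$ is the last coordinate. Since $h_m\ge W^{-2}$, the integral in $\xi$, split at $|\xi|=W$, is at most

$$\int\frac{e^{-(\xi-\bar\xi)^2/(2W^2)}}{1+|\xi|}\,d\xi\le2\ln(1+W)+\sqrt{2\pi}\le C\ln W.\qquad\blacksquare$$

Combining (a) with (b) for the empty sequence, the mixture predictor has regret at most

$$m\ln(1+N)+2\Lambda(W)+C\tag{3}$$

against every $\|w\|\le W$. Running it in each state would pay $2\Lambda(W)$ a total of $K$ times. The shift structure of the regressors lets us save one of these terms.

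Let $\tau$ be the first time $t$, possibly infinite, at which $\sum_{u=1}^t\vec x[u-1]\vec x[u-1]^T\succeq I$. For $t\le\tau$, our universal predictor follows the LMS recursion

$$x_u[t]=v_t^T\vec x[t-1],\qquad v_{t+1}=v_t+\tfrac1m(x[t]-x_u[t])\,\vec x[t-1],\qquad v_1=0.$$

For $t>\tau$, it uses the mixture predictor of state $s[t]$. This mixture is built from all earlier pairs $(\vec x[u-1],x[u])$ in that state, including those with $u\le\tau$.

**Lemma 2:** *The loss of $x_u$ up to time $T=\min(\tau,n)$ is at most $C$.*

*Proof:* By the definition of $\tau$, some unit vector $a=(a_0,\dots,a_{m-1})$ has $\sum_{u=0}^{T-2}(a^T\vec x[u])^2<1$. Let $y$ be the sequence $x[1-m],\dots,x[T]$ extended by zeros. The convolution $a*y$ equals $a^T\vec x[u]$ at these indices $u$. It has at most $2m$ other nonzero terms, each of square at most $m$. Hence $\|a*y\|^2\le1+2m^2$.

Now pass to the minimum-phase version of $a(\zeta)=\sum_ja_j\zeta^j$. Remove its roots at zero and reflect the other roots inside the unit circle to the outside. This gives a real polynomial $b(\zeta)=\prod_k(1-\zeta_k\zeta)$ of degree less than $m$, with $|\zeta_k|\le1$, whose modulus is proportional to $|a|$ on the circle. Its coefficients satisfy $b_0=1$ and $\|b\|\le2^{m-1}$. By Parseval's identity, $\|b*y\|=\|b\|\,\|a*y\|\le C$.

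So $v=-(b_1,\dots,b_{m-1},0)$ has $\|v\|\le C$, and its errors $r_t=x[t]-v^T\vec x[t-1]$ satisfy $\sum_{t=1}^Tr_t^2\le C$. With $e_t=x[t]-x_u[t]$, the recursion gives

$$m\big(\|v_t-v\|^2-\|v_{t+1}-v\|^2\big)\ge e_t^2-2e_tr_t\ge\tfrac12e_t^2-2r_t^2.$$

Summing over $t\le T$ proves the lemma. $\blacksquare$

**Theorem 1:** *Let $W\ge3$, and let state $i$ occur $n_i$ times. For all sequences and all $\vec w_i$ of norm at most $W$,*

$$l(x^n,x_u^n|s^n)-l(x^n,x_{\vec w}^n|s^n)\le A^2\Big[m\sum_{i=1}^K\ln(1+n_i)+2(K-1)\Lambda(W)+CK\Big].$$

Thus all $mK$ parameters pay for the length of the sequence, but only $(m-1)(K-1)$ pay $2\ln W$ for their range. The predictor does not need to know $n$.

*Proof of Theorem 1:* By Lemma 2 we may assume $\tau<n$. Let $Z_i(t)$ be the integral $Z$ for state $i$ after time $t$. The total loss is at most

$$C+2\sum_i\ln Z_i(\tau)-2\sum_i\ln Z_i(n).$$

Lemma 1(a) bounds the last term, so it remains to bound the middle one.

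Let $H_i$ be the matrix $H$ for state $i$ at time $\tau$, so that $\sum_iH_i\succeq I$. Pool the $mK$ eigenvalues of these matrices, and let $h$ be the $m$th largest. A unit vector $v$ orthogonal to the eigenvectors of the $m-1$ largest satisfies $1\le\sum_iv^TH_iv\le Kh$. Hence the $m$ largest eigenvalues are all at least $1/K$.

Choose the state $i^*$ whose smallest eigenvalue is largest. Apply the first bound of Lemma 1(b) to $i^*$ and the second to every other state. No omitted eigenvalue exceeds any of the $m$ eigenvalues of $H_{i^*}$. Therefore $m$ of the eigenvalues used are at least $1/K$. The other $(m-1)(K-1)$ are at least $W^{-2}$, and so

$$2\sum_i\ln Z_i(\tau)\le m\ln K+2(K-1)\Lambda(W)+CK.\qquad\blacksquare$$

We next give the corresponding lower bounds.

**Theorem 2:** *There are constants $\nu_0,c,C$, depending only on $m$, such that the following hold for $\nu\ge\nu_0$ and $W\ge3$.*

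*(a) Let $m\ge2$. If integers $B\ge4$ and $J\ge0$ satisfy $JB^2\le c\nu$ and $B^J\le\max\{1,W/(8\ln\nu)\}$, then*

$$R_n(W)\ge A^2\big[mK\ln\nu+(m-1)(K-1)J(2\ln B-C\ln\ln B)-CK\ln\ln\nu\big].$$

*(b) If $m=1$ and $\ln W\le\nu$, then $R_n(W)\ge A^2[\Psi-CK\ln\ln\nu]$.*

We need the van Trees inequality [12] in the following form. Let $\vartheta$ have the *cosine density* $(2/\lambda)\cos^2(\pi(\vartheta-\vartheta_0)/\lambda)$ on an interval of length $\lambda$ and center $\vartheta_0$. Suppose a finite-valued observation has a smooth positive likelihood with Fisher information at most $F$. Then every estimator of $\vartheta$ has mean square error at least $(F+4\pi^2/\lambda^2)^{-1}$.

A *block* of length $N$ draws such a $\vartheta$ from an interval within $[-\eta,\eta]$, where $\eta<1$, and then draws $N$ independent signs $\pm1$ of mean $\vartheta$. Each sign has Fisher information at most $1/(1-\eta^2)$. The expected regret of any predictor to the constant $\vartheta$ is $\sum_tE(\hat y_t-\vartheta)^2$, which is therefore at least

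$$\sum_{t=0}^{N-1}\Big(\frac t{1-\eta^2}+\frac{4\pi^2}{\lambda^2}\Big)^{-1}\ge(1-\eta^2)\ln\Big(1+\frac{N\lambda^2}{4\pi^2}\Big).\tag{4}$$

Information independent of the block does not affect this bound. A *standard* block of length $N\ge16$ uses the interval $[\eta_N/2,\eta_N]$, where $\eta_N=1/(4m\ln N)$. For it, (4) is at least $\ln N-C\ln\ln N$.

The next lemma lets one state prepare regressors for all the others, while still contributing $m\ln\nu$ itself.

**Lemma 3:** *Let $\nu\ge\nu_0$ and $T=\lfloor\nu/(2^{m+2}(m+1))\rfloor$. Suppose we are given a random regression sequence of length at most $T$, with regressors in $[-\frac12,\frac12]^m$, together with a random $w$ of norm at most $W$. If every sequential predictor has expected regret at least $\rho$ to $w$, then*

$$R_n(W)\ge(K-1)\rho+m\ln\nu-C\ln\ln\nu.$$

*Proof:* We construct random data and competitors, and bound the expected regret of an arbitrary algorithm. The initial samples are zero.

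*First phase.* Draw the coordinates of $\vec w_K=\theta$ independently from the cosine density on $[-\eta_T,\eta_T]$. Put $\mu_t=\theta^T\vec x[t-1]$, so that $|\mu_t|\le\eta:=m\eta_T\le1/4$. For $t\le T$, use state $K$ and let $x[t]$ be a sign of conditional mean $\mu_t$.

Fix $m<t\le T$. Given $\theta$ and $x^{t-m-1}$, the vector $\vec x[t-1]$ takes each value $\sigma\in\{\pm1\}^m$ with probability at least $2^{-m}(1-\eta)^m$. Let $f(\sigma)$ be the resulting prediction, and set $\hat\theta_j=2^{-m}\sum_\sigma f(\sigma)\sigma_j$. This is a function of $x^{t-m-1}$. Bessel's inequality gives

$$E(x_a[t]-\mu_t)^2\ge(1-\eta)^m\sum_{j=1}^mE(\hat\theta_j-\theta_j)^2.$$

With the other coordinates fixed, $x^{t-m-1}$ has Fisher information at most $(t-m-1)/(1-\eta^2)$ about $\theta_j$. Summing the van Trees bounds as in (4), this phase has expected regret at least $m\ln\nu-C\ln\ln\nu$.

*Second phase.* For each $i<K$, draw an independent copy of the given sequence and take its vector as $\vec w_i$. Queue all the pairs, one copy after another. Divide the remaining time into attempts of $m+1$ steps.

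Suppose the next pair is $(z,y)$, from copy $i$. The first $m$ steps of an attempt use state $K$ and aim at the targets $z_m,\dots,z_1$ in turn. For target $b$, a fair coin sets $x[t]=b$ on heads and $x[t]=2\mu_t-b$ on tails. Both values lie in $[-1,1]$. If all $m$ coins show heads, the regressor is now $z$, and the last step delivers the pair with $s[t]=i$ and $x[t]=y$. Otherwise the pair stays in the queue. At every step not yet specified, set $s[t]=K$ and $x[t]=\mu_t$.

Every sample in state $K$ has conditional mean $\mu_t$, so these steps have nonnegative expected regret. There are at least $n/(2(m+1))$ attempts, each succeeding independently with probability $2^{-m}$. The expected number of successes is at least $2KT$. By the Chernoff bound, all pairs are delivered except with probability $e^{-cn}$.

Condition on $\theta$, the first phase, the coins and all copies except the $i$th. The algorithm then acts on copy $i$ as a sequential predictor, which we extend by predicting zero on undelivered pairs. Each undelivered pair adds at most one to its regret. The delivered pairs therefore contribute expected regret at least $(K-1)\rho-ne^{-cn}$. $\blacksquare$

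*Proof of Theorem 2(a):* Put $N_1=\lfloor T/(2m)\rfloor$, and choose $c$ so that $c\nu\le N_1$. All blocks below are standard and independent, and $e_j$ denotes the $j$th coordinate vector.

Begin with a block of length $N_1$, mean $\vartheta$ and regressor $e_1/W$. Set $w_1=W\vartheta$, so that $W/(8m\ln\nu)\le w_1\le W/(4m)$.

For each $j=2,\dots,m$ in turn, present $J+1$ new blocks with means $\vartheta_0,\dots,\vartheta_J$. The last has length $N_1$ and the others have length $B^2$. Define

$$S_k=W\sum_{0\le l<k}B^{-l}\vartheta_l,\qquad w_j=S_{J+1},$$

and use in block $k$ the regressor

$$z=\frac{B^k}{W}\Big(e_j-\frac{S_k}{w_1}e_1\Big).$$

Since $0\le S_k\le W/(2m)$, we have $\|w\|\le W$ and $S_k/w_1\le4\ln\nu$. For $k=0$ the regressor is $e_j/W$, and for $k\ge1$ we have $B^k/W\le1/(8\ln\nu)$. Thus all regressors lie in $[-\frac12,\frac12]^m$. The total length is at most $2mN_1\le T$.

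The regressor of a block depends only on earlier blocks, so (4) applies to each block. In block $k$ the competitor predicts

$$w^Tz=\vartheta_k+\sum_{l>k}B^{k-l}\vartheta_l.$$

The sum is independent of block $k$, is at most $1/B$, and vanishes for $k=J$. It therefore adds at most one to the competitor's expected loss on the block. Lemma 3 now applies with

$$\rho=m\ln\nu-C\ln\ln\nu+(m-1)J(2\ln B-C\ln\ln B).\qquad\blacksquare$$

*Proof of Theorem 2(b):* By Lemma 3, it suffices to obtain $\rho=\ln\nu+2\ln\ln W-C\ln\ln\nu$. Put $N=\lceil\ln^2\nu\rceil$ and $J=\lfloor\ln W/\ln^3\nu\rfloor$. If $J\le\ln^5\nu$, then $\ln\ln W\le C\ln\ln\nu$, and one standard block of length $T$ with regressor $1/W$ suffices.

Otherwise, define $\gamma>0$ by $N\gamma^2=2\ln(J/\ln^4\nu)$. For large $\nu$ we have $\gamma^2\le2/\ln\nu$, $JN\le T/2$ and $\nu^J\le W/2$. For $k=1,\dots,J$, present a run of $N$ fair signs with regressor $\nu^k/W$. Stop at the first *successful* run, meaning one whose average is at least $\gamma$.

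Some attainable average $g$ lies in $[\gamma,\gamma+2/N]$. By the method of types, it has probability at least $e^{-ND}/(N+1)$, where $D=\sum_{i\ge1}g^{2i}/(2i(2i-1))$ is the binary relative entropy. Since $D\le g^2/2+g^4$, we have $ND\le N\gamma^2/2+C$. Each run thus succeeds with probability at least $c\ln^2\nu/J$, and all fail with probability at most $1/\nu$.

If all runs fail, set $w=0$. If run $k$ succeeds, append a block of length $\lfloor T/2\rfloor$ with the same regressor and with $\vartheta$ drawn from $[\gamma,\gamma+N^{-1/2}]$. Set $w=\vartheta W\nu^{-k}$. By (4), this block has expected regret at least $\ln\nu-C\ln\ln\nu$.

On the fair signs, no algorithm has smaller expected loss than the zero predictor. On the successful run, $w$ gains at least $N(2\vartheta\gamma-\vartheta^2)\ge N\gamma^2-1$ over zero. On earlier runs its predictions lie in $[0,1/\nu]$, so it loses at most 3 in total. The expected regret is therefore at least

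$$(1-1/\nu)\big(N\gamma^2-4+\ln\nu-C\ln\ln\nu\big).$$

Finally, $N\gamma^2\ge2\ln\ln W-C\ln\ln\nu$. $\blacksquare$

Together, the two theorems give our main result.

**Theorem 3:** *Fix $m\ge1$ and let $\nu\to\infty$. Let $K\ge2$ and $W\ge3$ vary arbitrarily, subject to $\ln W=o(\nu)$. Then*

$$R_n(W)=(1+o(1))A^2\Big[mK\ln\frac nK+2(m-1)(K-1)\ln W+2(K-1)\ln\ln W\Big].$$

*If $W\le\nu^\beta$ for a fixed $\beta>0$, then $R_n(W)=A^2[\Psi+O(K\ln\ln\nu)]$.*

*Proof of Theorem 3:* Theorem 1 and concavity of the logarithm give $R_n(W)\le\Psi+CK$. Theorem 2(b) settles $m=1$.

For $m\ge2$, fix $B$ and take the largest $J$ with $B^J\le\max\{1,W/(8\ln\nu)\}$. Then $JB^2=o(\nu)$ and $J\ln B\ge\ln W-\ln(8B\ln\nu)$. Since $\ln\ln W=o(\ln\nu+\ln W)$, Theorem 2(a) gives

$$\liminf R_n(W)/\Psi\ge1-C\ln\ln B/\ln B.$$

Now let $B\to\infty$.

If $W\le\nu^\beta$, apply Theorem 2(a) with $J=\lceil4\beta\rceil$ and $B=\lfloor(W/(8\ln\nu))^{1/J}\rfloor\le\nu^{1/4}$. Should this $B$ be less than 4, then $\ln W=O(\ln\ln\nu)$ and $J=0$ suffices. $\blacksquare$

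## 3. UNRESTRICTED LINEAR PREDICTORS WITH SIDE INFORMATION

We now allow every $\vec w_i\in\mathbb R^m$. In this section $m$ and $K$ are fixed, $O(\cdot)$ may depend on both, and the algorithm knows $n$. We first show that a single unbounded direction costs only logarithmic regret. In dimension one, that order of growth is due to [9].

**Lemma 4:** *Let a unit vector $e$ and a bound $0\le D\le n^{O(1)}$ be given. On regression sequences of length at most $n$ with $\|z_t\|^2\le m$, some predictor has regret $O(\ln n)$ to every $w=u+\beta e$ with $u\perp e$, $\|u\|\le D$ and $\beta\in\mathbb R$. For $m=1$, its regret is at most $3\ln n+O(\ln\ln n)$.*

*Proof:* We may assume $L(w)\le L(0)$. By (2), $|\beta e^Tz_t|\le M:=2\sqrt n+\sqrt mD$ for all $t$.

For each $r\in\{1,\dots,n+1\}$, run a mixture predictor with $W=D+nM^2$ on modified regressors. Keep the component orthogonal to $e$. Replace the coordinate along $e$ by zero for $t<r$. For $t\ge r$, replace it by $e^Tz_t/(nM|e^Tz_r|)$ clipped to $[-1,1]$, or by zero if the denominator vanishes. Merge these predictors at cost $2\ln(n+1)$.

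Let $r$ be the first time with $|\beta e^Tz_r|\ge1/n$. For this $r$ no clipping occurs, and $w'=u+nM|e^Tz_r|\beta e$ has norm at most $W$. If there is no such time, take $r=n+1$ and $w'=u$. On the modified regressors, $w'$ reproduces every prediction of $w$ to within $1/n$. Its loss is thus at most $(\sqrt{L(w)}+n^{-1/2})^2\le L(w)+3$. Now apply (3). $\blacksquare$

**Theorem 4:** *We always have $R_n(\infty)\le A^2n$. Moreover,*

*(a) if $m=1$, then $R_n(\infty)\le A^2[(3K-2)\ln n+O(\ln\ln n)]$;*

*(b) if $m=2$, then $R_n(\infty)\le A^2[n/3+O(\ln n)]$;*

*(c) if $m\ge3$ and $K\le3$, then $R_n(\infty)\le A^2[0.99n+O(\ln n)]$.*

*Proof of Theorem 4:* Predicting zero gives the first bound.

(a) Run LMS through time $\tau$, at cost $O(1)$ by Lemma 2. At time $\tau$, the squared regressors of some state sum to at least $1/K$. By (2), the best coefficient of that state over the whole sequence has magnitude at most $2\sqrt{Kn}$. From then on, use a fresh mixture predictor with this radius in that state. By (3), it costs $\ln n+O(\ln\ln n)$. Use Lemma 4 in the other $K-1$ states.

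For (b) and (c), put $\epsilon=n^{-m}$. Each state $i$ keeps an initially empty list of regressors, with span $U_i$. Call the state *open* while $\dim U_i\le m-2$. When an open state receives a regressor farther than $\epsilon$ from $U_i$, append it to the list and predict zero. This happens at most $K(m-1)$ times.

When a state closes, the Gram matrix of its list has determinant at least $\epsilon^{2(m-1)}$ and trace at most $m^2$. Its least eigenvalue is therefore at least $(\epsilon/m)^{2m}$. By (2), the best $\vec w_i$ satisfies $|\vec w_i^Tv|\le2\sqrt n$ for every listed $v$. Its projection on $U_i$ thus has norm at most $D=2\sqrt{mn}\,(m/\epsilon)^m$. Lemma 4, with $e\perp U_i$, handles all later occurrences of the state with regret $O(\ln n)$.

Call the remaining times *critical*. At such a time the state is open and $\vec x[t-1]$ is within $\epsilon$ of $U_{s[t]}$. It suffices to bound the algorithm's loss at critical times.

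(b) Predict zero at critical times. Since $m=2$, an open state has $U_i=\{0\}$, so the two preceding samples have magnitude at most $\epsilon$. Critical times with $|x[t]|>\epsilon$ are therefore at least three steps apart. The loss is at most $\lceil n/3\rceil+n\epsilon^2$.

(c) The list updates divide time into $O(1)$ intervals, on each of which the subspaces are fixed and known. Consider an interval of length $N$ containing $N_i$ critical times in state $i$. We build one predictor for each open state $i$.

For a unit vector $a\perp U_i$, choose as its *pivot* an index $j$ maximizing $|a_j|n^{-j}$. Then $|a_j|\ge n^{1-m}/\sqrt m$, and $|a_l|\le|a_j|/n$ for $l<j$. Define

$$p[u]=-\sum_{l>j}\frac{a_l}{a_j}\,x[u+j-l],$$

which is known before time $u$. At a critical time $t$ in state $i$, the bound $|a^T\vec x[t-1]|\le\epsilon$ gives $|x[t-j]-p[t-j]|\le2m/n$. Let $P[u]\in\{\pm1\}$ be the sign of $p[u]$, and put $\alpha[u]=P[u]x[u]$. At these critical times,

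$$\alpha[t-j]\ge x[t-j]^2-4m/n.$$

Since $U_i$ has codimension at least two, there is also a unit vector $a'\perp U_i$ with $a'_j=0$. Its pivot $j'$ differs from $j$. Define $P'$ and $\alpha'$ in the same way, and relabel so that $j<j'$.

On $[-1,1]^2$ we have $(1+\alpha)(1+\alpha')\ge\max\{0,2\alpha+2\alpha'\}$. Let $\chi[t]$ indicate the critical times in state $i$. After the first $m$ steps of the interval,

$$(1+\alpha[t-j])(1+\alpha'[t-j'])\ge4\chi[t]-2(1-x[t-j]^2)-2(1-x[t-j']^2)-\frac{16m}n.\tag{5}$$

Set $Q[u]=P'[u]+P[u](1+\alpha'[u+j-j'])$, except that $Q[u]=0$ in those first $m$ steps. This quantity is known before time $u$, and $|Q[u]|\le3$. Let $\Gamma=\sum_u(1-x[u]^2)$, with sums taken over the interval. Summing (5) and shifting indices gives

$$\sum_uQ[u]x[u]\ge4N_i-N-4\Gamma-O(1).$$

The loss of the predictor $Q[u]/30$ on the whole interval is consequently at most

$$N-\Gamma-\frac{4N_i-N-4\Gamma}{15}+\frac N{100}+O(1).$$

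If $N_i\ge0.33N$, this is at most $0.99N+O(1)$. If instead every $N_i<0.33N$, the zero predictor loses at most $0.99N$ at the critical times, because $K\le3$. Merging these at most four predictors on the critical times costs $2\ln4$ per interval. $\blacksquare$

The final theorem matches all of these bounds except (c).

**Theorem 5:** *(a) If $m=1$, then $R_n(\infty)\ge A^2[(3K-2)\ln n-O(\ln\ln n)]$.*

*(b) If $m=2$, then $R_n(\infty)\ge A^2\lfloor n/3\rfloor$.*

*(c) If $m\ge3$ and $g=\max\{4-K,0\}$, then for every $n$,*

$$R_n(\infty)\ge\frac{4A^2n}{(1+\sqrt{1+g})^2}.$$

In particular, always predicting zero is exactly min-max optimal when $m\ge3$ and $K\ge4$. By Theorem 4, it is not even asymptotically optimal in any other case.

*Proof of Theorem 5:* (a) Apply Theorem 2(b) with $W=e^\nu$.

(b) Let $N=\lfloor n/3\rfloor$, $B\ge2$ and $\epsilon=B^{-N-1}$. Draw independent fair signs $\sigma_k$, and put $S_k=\sum_{l=1}^k\sigma_lB^{-l}$. For $1\le k\le N$, set

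$$\big(x[3k-2],\,x[3k-1],\,x[3k]\big)=\big(\epsilon B^k,\ -\epsilon B^kS_{k-1},\ \sigma_k\big).$$

All other samples are zero. Use state 1 at the times $3k$ and state 2 elsewhere. Every algorithm has expected loss at least $N$.

The vector $\vec w_1=(1,S_N)/\epsilon$ predicts $B^k(S_N-S_{k-1})$ at time $3k$, which is within $1/(B-1)$ of $\sigma_k$. The vector $\vec w_2=0$ errs by at most $1/B$ at each other time. Let $B\to\infty$.

(c) Here the states record recent sign changes, and the competitor reads small variations in the amplitudes.

Put $p=1/(1+\sqrt{1+g})$ and $r_{-1}=r_0=1$. Call time $t\ge1$ *free* if none of the preceding $g$ values of $r$ is $-1$. At a free time, draw $r_t=-1$ with probability $p$ and $r_t=1$ otherwise. At other times, set $r_t=1$. Let $\sigma_{-2}=1$ and $\sigma_t=r_t\sigma_{t-1}$.

At free times the pair $(r_{t-1},r_{t-2})$ takes at most $2^{2-g}$ values, and we give each value its own state. If $g>0$, one further state serves all other times. This uses $4-g\le K$ states.

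Let $B\ge2$, $d_{-1}=1$ and $\beta_0=B+2$. For $t\ge0$, define

$$d_t=\beta_td_{t-1},\qquad\beta_{t+1}=\beta_t-r_{t+1}/d_{t-1}.$$

By induction, $|\beta_t-\beta_0|\le\sum_{k\ge0}B^{-k}\le2$ and $B\le d_t/d_{t-1}\le B+4$. Put $u_{-2}=0$ and $u_t=u_{t-1}+d_t$. Choose a deterministic $\epsilon>0$ such that $\epsilon u_n\le1/B$ for all outcomes, and set

$$x[t]=\sigma_t(1-\epsilon u_t),\qquad-2\le t\le n.$$

Any earlier samples are zero.

Everything the algorithm sees before predicting $x[t]$ is a function of $r_1,\dots,r_{t-1}$. Since $|x[t]-\sigma_t|\le1/B$, its conditional expected loss at a free time is at least $(\sqrt{4p(1-p)}-1/B)^2$. Each value $r_t=-1$ causes at most $g$ non-free times. The expected number $F$ of free times therefore satisfies $n\le F+gpF$.

For the state with $(r_{t-1},r_{t-2})=(r,r')$, choose

$$\vec w=\epsilon^{-1}\big(-1,\ (1+\beta_n)r,\ -\beta_nrr',\ 0,\dots,0\big)^T.$$

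Using $r\sigma_{t-2}=rr'\sigma_{t-3}=\sigma_{t-1}$, we obtain

$$\vec w^T\vec x[t-1]=\sigma_{t-1}(d_{t-1}-\beta_nd_{t-2})=\sigma_{t-1}d_{t-2}(\beta_{t-1}-\beta_n)=\sigma_{t-1}\sum_{l=t}^nr_l\frac{d_{t-2}}{d_{l-2}}.$$

This is within $1/(B-1)$ of $\sigma_t$. In the non-free state, the competitor predicts $x[t-1]$ and errs by at most $1/B$. Its total loss thus tends to zero as $B\to\infty$, and

$$R_n(\infty)\ge\frac{4p(1-p)}{1+gp}\,n=\frac{4n}{(1+\sqrt{1+g})^2}.\qquad\blacksquare$$

Only this last construction uses nonzero initial samples. If those samples must be zero, delay it by three steps. Assign these steps to the non-free state when $K\le3$, or to a spare state when $K\ge5$; the bound changes by $O(1)$. For $K=4$ with zero initial samples, we obtain only the lower bound given for $K=3$. All other results hold unchanged.
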